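# When is one model average optimal for a whole family of loss functions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal model averaging requires the loss function to be fixed before the weights are chosen. We ask when a single, possibly nonlinear, combination of the candidates is optimal for every loss in a family. The data are independent and identically distributed, and the candidates are bounded and fitted on a separate sample. The losses target the same mean vector or scalar functional, and their curvature is bounded above and below.

For $N$ candidates, oracle inequalities with leading constant arbitrarily close to one and remainder of order $\log N/n$ hold simultaneously over the family if and only if its curvature weights have finite uniform entropy at every scale. One predictor then asymptotically matches the best convex combination of $S$ candidates for every loss, once the cumulative oracle risk dominates $S\log n$. For leading constant exactly one, an entropy exponent below two is sufficient and an exponent of at most four is necessary. Neither limit can be improved.

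For scalar predictions and $\alpha$-Hölder weights, the minimax regret is of order $\log N/n+n^{-2/(3-4\alpha)}$ when $\alpha<1/4$, and of order $\log N/n$ when $\alpha>1/4$. The lower bounds need a regular parametric submodel, which we exhibit for means and quantiles.

## 1 Introduction

Model averaging is usually justified by asymptotic optimality: the risk at the estimated weights is equivalent to the smallest risk over all weights. Such results are available for least squares (Hansen, 2007; Hansen and Racine, 2012), quantile regression (Lu and Su, 2015) and generalized linear models (Zhang et al., 2016). Yu, Zhang and Liang (2024) replaced these separate analyses by one cross-validation theory for a general loss function. Their optimality theorem requires the cumulative oracle risk $\xi_n$ to grow faster than $n^{1/2}$.

That theory unifies the method, but the predictor still depends on the loss. A quasi-likelihood requires a variance function, generalized least squares requires a working covariance, and the check loss requires a scale for the response. These choices leave the target unchanged, yet they change the ranking of misspecified candidates (Ehm et al., 2016; Patton, 2020). It is natural to ask whether they have to be made at all.

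Learning theory gives several partial answers. Chernov and Vovk (2009) compete sequentially with $N$ experts under $M$ mixable proper losses, at a cumulative cost of order $\log(MN)$. The problem with infinitely many losses is known as omniprediction (Gopalan et al., 2022). For binary responses and all bounded proper losses, the regret is of order $n^{-1/2}$ up to logarithms (Okoroafor et al., 2025; Gibbs and Tibshirani, 2025; Noarov and Roth, 2026). Liu et al. (2026) treat all mixable proper losses sequentially, at a slower rate than for one such loss. Fast rates have also been obtained against constant forecasts (Frongillo et al., 2026) and for swap regret (Okoroafor, 2026).

We know of no characterization of the families for which the single-loss rate $\log N/n$ (Tsybakov, 2003) survives. Three difficulties stand in the way.

(a) *No weight vector need be optimal for two losses at once, even when the distribution is known (Remark 1). The combination has to be nonlinear.*

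(b) *Empirical risks can converge arbitrarily slowly when the convergence must be uniform over a large family. Uniform convergence therefore cannot deliver a remainder of order $1/n$.*

(c) *Correcting a predictor for one loss can spoil it for another. The usual potential argument (Hébert-Johnson et al., 2018) then allows so many corrections that the fast rate is lost.*

Our contributions, in the setting of Section 2, are as follows.

(i) *We give a necessary and sufficient condition on an arbitrary family of losses, with quantitative bounds in both directions (Theorem 1). The responses may be vectors, and the losses may depend on covariates.*

(ii) *For leading constant one, we identify two critical entropy exponents, two and four, and show that both are sharp (Theorem 2). For scalar Hölder families we find the minimax regret up to constants, on either side of a transition at smoothness $1/4$ (Theorem 3).*

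(iii) *We obtain all the upper bounds from one nonrandomized stagewise validation algorithm. Its accepted corrections move the predictor away from every candidate, and this distance pays for the shrinking validation samples.*

Section 2 sets up the problem and gives three examples. Section 3 treats general families, and Section 4 treats Hölder families. Section 5 describes the algorithm, and Section 6 discusses limitations. The proofs are in the Supplementary Materials at the end.

## 2 Model averaging under a family of losses

We observe $n$ independent copies of $(X,Y)$. Write $X=(U,X')$, where $U$ is the part of the covariate on which a loss may depend, and the range of $X'$ contains the positive integers. A *predictor* is a measurable function of $X$ with values in $\Theta=[0,1]^d$, where $d$ is fixed.

A *dictionary* $\mathcal F$ is a set of at most $N$ predictors, with $N\ge2$. It is nonrandom, or fitted on a separate sample on which we condition. For candidates $f_1,\ldots,f_S$ and a weight vector $w$ in the simplex, let $f_w=\sum_sw_sf_s$.

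We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\phi,\psi\rangle=\mathbb E(\phi^\top\psi)$ and $\|\phi\|^2=\langle\phi,\phi\rangle$.

The target is defined by a known identification function $V(\theta,y)\in\mathbb R^d$. Either $d=1$ and $V$ is general, or $d$ is arbitrary and $V(\theta,y)=\theta-y$. Put $v(\theta,x)=\mathbb E\{V(\theta,Y)\mid X=x\}$.

**Assumption 1.** There are known constants $B$ and $\mu\in(0,1]$ such that, for all $x$ and $\theta\ne\theta'$:

(i) $\mathbb E\{|V(\theta,Y)|^2\mid X=x\}\le B^2$;

(ii) $v\{f_0(x),x\}=0$ for some predictor $f_0$;

(iii) if $d=1$, then $\mu\le\{v(\theta',x)-v(\theta,x)\}/(\theta'-\theta)\le1$.

Let $\mathcal P$ be the set of all distributions satisfying Assumption 1. No smoothness is imposed on $f_0$, and every candidate may be misspecified.

A *curvature weight* is a measurable symmetric matrix function $g(\theta,u)$ that is continuous in $\theta$ and has eigenvalues in $[1/\kappa,\kappa]$. When $d>1$, it must also be a Hessian in $\theta$. It defines the loss and excess risk
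$$
\ell_g(\theta)=\int_0^1\theta^\top g(t\theta,U)V(t\theta,Y)\,dt,\qquad
L_g(f)=\mathbb E[\ell_g\{f(X)\}-\ell_g\{f_0(X)\}].
$$
This is the standard form of a loss that is consistent for the target (Gneiting, 2011; Ehm et al., 2016). In both cases,
$$
\ell_g(\theta+h)-\ell_g(\theta)=\int_0^1h^\top g(\theta+th,U)V(\theta+th,Y)\,dt.\tag{1}
$$
The identity weight $g=I$ serves as a reference.

A *family* $\mathcal G$ is a set of curvature weights with a common $\kappa$. We assume that each member is a pointwise limit of a sequence from a fixed countable subfamily. The proofs may then treat $\mathcal G$ as countable.

**Example 1** (longitudinal data). Let $Y$ contain the $d$ responses of a subject, with arbitrary dependence among them, and rescale the range of their means to $[0,1]$. Take $V=\theta-y$. A diagonal $g$ whose entries are inverse variance functions gives the negative working-independence quasi-likelihood. The weight $g=\Sigma(u)^{-1}$ gives generalized least squares with working covariance $\Sigma(u)$.

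**Example 2** (weighted prediction). The weight $g=\pi(u)I$ evaluates predictions in a reweighted population. A family of such weights represents users who emphasize different regions or subgroups.

**Example 3** (quantile regression). Let $V$ be a multiple of $1(y\le\theta)-\tau$. Assumption 1 holds if the conditional quantile lies in $[0,1]$ and the conditional density is bounded above and away from zero there. The weight $g=G'$ gives the check loss on the transformed scale $G(y)$.

**Remark 1.** Section S.3.2 gives two candidates, two Lipschitz weights and a fixed distribution for which every $f_w$ has regret bounded away from zero under one of the two losses. We therefore allow the estimator to be any predictor.

## 3 Asymptotic properties for a general family

### 3.1 A necessary and sufficient condition

Fix $\eta\ge0$ and $\delta\in(0,1)$, and put $\Lambda=\log(e/\delta)$. Consider the inequality
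$$
L_g(\hat p)\le(1+\eta)\min_{f\in\mathcal F}L_g(f)+\Delta\quad\text{for all }g\in\mathcal G.\tag{2}
$$
The best candidate may change with $g$, while $\hat p$ may not. Let $\Delta_{n,N}(\eta,\delta)$ be the infimum of the numbers $\Delta\ge0$ with the following property: for every dictionary, some estimator satisfies (2) with probability at least $1-\delta$ under every $P\in\mathcal P$.

**Definition 1.** The family $\mathcal G$ is

(i) *asymptotically unifiable* if $\sup_{n,N}n\Delta_{n,N}(\eta,\delta)/\log N<\infty$ for all $\eta>0$ and $\delta\in(0,1)$;

(ii) *exactly unifiable* if $\sup_{n,N,\delta}n\Delta_{n,N}(0,\delta)/(\log N+\Lambda)<\infty$.

The *uniform entropy* of the family is
$$
H(a)=\sup_\nu\log\mathcal M\{a,\mathcal G,L^2(\nu)\}.
$$
Here $\nu$ ranges over probability measures for $(\theta,u)$, and $\mathcal M$ is the largest size of a subset whose pairwise distances exceed $a$.

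The next assumption is used only for lower bounds.

**Assumption 2.** There are response distributions $P_\vartheta$, $\vartheta\in\Theta$, and constants $c_0\in[\mu,1]$ and $C_1\ge1$ such that
$$
\mathbb E_\vartheta V(\theta,Y)=c_0(\theta-\vartheta),\qquad
\mathbb E_\vartheta|V(\theta,Y)|^2\le B^2,\qquad
\log\{1+\chi^2(P_\vartheta,P_{\vartheta'})\}\le C_1|\vartheta-\vartheta'|^2.
$$

For means, $N(\vartheta,I)$ qualifies when $B^2\ge2d$. For $V=1(y\le\theta)-\tau$, put $c_0=\min(\tau,1-\tau)/2$. Take density $c_0$ on $[0,1]$, mass $\tau-c_0\vartheta$ at $-1$, and the remaining mass at $2$. This qualifies when $\mu\le c_0$ and $B\ge1$.

Throughout, $c$ and $C$ are positive constants that may change from place to place. They depend only on $d,\mu,B,\kappa,C_1$ and, for Hölder families, on $\alpha$.

**Theorem 1 (Characterization).** *Let Assumption 1 hold.*

*(i) For $0<\eta\le1$,*
$$
\Delta_{n,N}(\eta,\delta)\le\frac Cn\left[\log N+\Lambda\left\{1+\frac{H(c\sqrt\eta)}{\eta}\right\}\right].
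$$

*(ii) Under Assumption 2, for $0<\eta\le c$ and $\delta\le c\eta$,*
$$
\liminf_{n\to\infty}n\Delta_{n,2}(\eta,\delta)\ge\frac{c\,\eta^2H(C\sqrt\eta)}{\log(e/\eta)}.
$$

*(iii) Under Assumption 2, $\mathcal G$ is asymptotically unifiable if and only if $H(a)<\infty$ for every $a>0$.*

Parts (i) and (ii) are proved in Sections S.2.1 and S.3.1, and together they give (iii).

The same entropy condition characterizes uniform Glivenko–Cantelli classes (Alon et al., 1997; Mendelson and Vershynin, 2003). Those classes can have arbitrarily slow uniform convergence. Here, however fast $H$ grows, the remainder has order $1/n$, and the cost of the family is added to $\log N$.

We now turn to asymptotic optimality, allowing the distribution and the candidates to vary with $n$. Let the benchmark $\mathcal B$ be either a dictionary or the set of all $f_w$, and put $\xi_n=n\inf_{f\in\mathcal B}L_I(f)$. We call $\hat p$ *asymptotically optimal for $\mathcal G$* if
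$$
\sup_{g\in\mathcal G}\frac{L_g(\hat p)}{\inf_{f\in\mathcal B}L_g(f)}\le1+o_p(1).\tag{3}
$$

**Corollary 1 (Asymptotic optimality).** *Let Assumption 1 hold.*

*(i) Suppose that $H(a)<\infty$ for all $a>0$, and prescribe any sequence $\lambda_n\to\infty$. There is an estimator satisfying (3) whenever $\xi_n\ge\lambda_n\log N$ for a dictionary, or $\xi_n\ge\lambda_nS\log n$ for convex combinations.*

*(ii) Suppose that $H(a)=\infty$ for some $a>0$ and that Assumption 2 holds. Then there are $\lambda_n\to\infty$, pairs of candidates and $c'>0$ with the following property. For every estimator and all large $n$, some distribution with $\xi_n\ge\lambda_n$ makes the left side of (3) exceed $1+c'$ with probability at least $c'$. This holds for either benchmark.*

The proof is in Section S.4.

### 3.2 Leading constant one

When the candidates are badly misspecified, the term $\eta\min_fL_g(f)$ in (2) dominates the remainder. The next result asks when it can be removed. Let $\mathcal J=\int_0^1\{1+H(a)\}^{1/2}\,da$.

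**Theorem 2 (Exact unifiability).** *Let Assumption 1 hold. For (ii) and (iii), let Assumption 2 hold as well.*

*(i) $\Delta_{n,N}(0,\delta)\le C(\log N+\mathcal J^2\Lambda)/n$. In particular, $\mathcal G$ is exactly unifiable if $\mathcal J<\infty$.*

*(ii) If $\mathcal G$ is exactly unifiable, then $H(a)=O\{a^{-4}\log^2(1/a)\}$ as $a\to0$.*

*(iii) For $d=1$ and $\kappa\ge2$, some family with $H(a)=O\{a^{-2}\log(1/a)\}$ is not exactly unifiable.*

The proof is in Sections S.2.2 and S.3.2.

Part (i) covers all constant working covariances with eigenvalues in $[1/\kappa,\kappa]$ in Example 1. It also covers VC-subgraph families in Example 2 and weights of uniformly bounded variation in Example 3.

Part (iii) shows that the exponent two cannot be raised. The next section gives exactly unifiable families with entropy exponent arbitrarily close to four. Entropy growth alone therefore cannot settle the cases in between.

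## 4 Minimax rates for Hölder weights

Let $d=1$ and $\kappa\ge2$. For $\alpha\in[0,1]$, let $\mathcal G_\alpha$ consist of the continuous functions $g:[0,1]\to[1/\kappa,\kappa]$ with
$$
|g(\theta)-g(\theta')|\le\kappa|\theta-\theta'|^\alpha.
$$
The last condition is vacuous at $\alpha=0$. For $\alpha>0$, the entropy is of order $a^{-1/\alpha}$.

Define $\rho=2/(3-4\alpha)$ for $\alpha<1/4$, and $\rho=1$ for $\alpha>1/4$.

**Theorem 3 (Minimax regret).** *Let Assumption 1 hold, and let $\mathcal G=\mathcal G_\alpha$ with $\alpha\ne1/4$. Then*
$$
\Delta_{n,N}(0,\delta)\le C\left\{\frac{\log N+\Lambda}{n}+\left(\frac\Lambda n\right)^\rho\right\}.
$$
*Under Assumption 2, for $\delta\le1/4$, $2\le N\le e^n$ and $n\ge C$,*
$$
\Delta_{n,N}(0,\delta)\ge c\left(\frac{\log N}{n}+n^{-\rho}\right).
$$

The proof is in Sections S.2.3 and S.3.3.

The integral $\mathcal J$ is finite only for $\alpha>1/2$, so the range $1/4<\alpha\le1/2$ needs a different argument. A component of $g$ with amplitude $a$ on $K$ intervals would cost about $a^2K/n$ under uniform convergence. A correction shrunk by the factor $a^2$ offsets the same component at a cost of $a^4K/n$.

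The threshold $1/4$ also occurs in the estimation of quadratic functionals (Bickel and Ritov, 1988). The endpoint exponent $2/3$ is familiar from swap regret (Okoroafor, 2026).

## 5 A stagewise validation algorithm

### 5.1 The algorithm

For predictors $p$ and $f$, write
$$
h=f-p,\qquad r=-V\{p(X),Y\},\qquad\phi_g=\int_0^1g(p+th,U)\,h\,dt.
$$

Choose $\Gamma\ge1$ as in Section 5.2, and set
$$
\varepsilon=(\log N+\Gamma\Lambda)/n,\qquad T_j=A\varepsilon j^3,
$$
where $A\ge1$ is a large constant depending on $d,\mu,B$. If $T_1\ge d$, return any candidate; the upper bounds are then trivial.

Otherwise reserve $\lfloor n/2\rfloor$ observations for the initial step. For stage $j\ge1$, reserve two fresh blocks of size $n_j=\lfloor n/(8j^2)\rfloor$. The total is at most $n$.

At stage $j$, MoM denotes the median of the means of $\lceil64jn\varepsilon\rceil$ equal groups of a block. The initial step uses $j=1$. Observations left over after a division are discarded.

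**Initial step.** Among the midpoints $\bar p=(f'+f'')/2$ with $f',f''\in\mathcal F$, let $p_1$ minimize
$$
\max_{f\in\mathcal F}\operatorname{MoM}\{\ell_I(\bar p)-\ell_I(f)+\mu|\bar p-f|^2/64\}.
$$

**Stage $j$.** Stop if $T_j\ge d$. Otherwise put $p=p_j$ and do the following.

1. Divide the first block into $\lceil4j\Lambda\rceil$ pairs of batches, each batch of size $m$. For each pair and each $f\in\mathcal F$, a proposal rule returns at most $e^{n\varepsilon}$ functions $\psi(X)$. Add the functions $p-f$, $f\in\mathcal F$, to the proposals.
2. For each proposal put $z=\Pi_\Theta(p+\psi)-p$, where $\Pi_\Theta$ is projection onto $\Theta$. Compute the score $\operatorname{MoM}(r^\top z-|z|^2)$ on the second block.
3. If the largest score is at least $T_j$, set $p_{j+1}=p+z$ for a maximizing $z$ and continue. Otherwise stop.

The output is $\hat p=p_J$, where $J$ is the stopping stage.

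When $T_j<d$, we have $n>Aj^3(n\varepsilon)/d$. For large $A$, all groups and batches are therefore nonempty, $n_j\ge n/(16j^2)$, and $m\ge cn/(j^3\Lambda)$. In particular,
$$
\Gamma/m\le CT_j.\tag{4}
$$

The initial step adapts midpoint aggregation (Mendelson, 2019; Kanade et al., 2024). Residual corrections monitored by a reference loss come from multicalibration (Hébert-Johnson et al., 2018). The fast rate comes from the increasing thresholds, through part (ii) of the following result.

**Proposition 1.** *Under Assumption 1, the following hold together with probability at least $1-\delta/2$.*

*(i) Unless $T_J\ge d$, every proposal of stage $J$ satisfies*
$$
\langle r,\psi\rangle-2\|\psi\|^2\le2T_J.\tag{5}
$$

*(ii) For every $\lambda>0$ and $f\in\mathcal F$, we have $T_J\le\lambda\|f-\hat p\|^2+C_\lambda\varepsilon$, where $C_\lambda$ depends only on $\lambda$ and $A$.*

The proof is in Section S.1.

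### 5.2 Three proposal rules

Let $P_m$ and $P_m'$ be the empirical measures of a pair of batches, and put $t_0=\mu/(16\kappa^3)$.

**Rule 1** (for Theorem 1). Let $a=c\sqrt\eta\le1$ and $\Gamma=1+H(a)/a^2$. Define
$$
F_{g,g'}=|h|\left\{\int_0^1|g-g'|^2(p+th,U)\,dt\right\}^{1/2}.
$$
The quantity $P_mF_{g,g'}^2$ equals $P_m|h|^2$ times a squared $L^2(\nu)$ distance. We can therefore choose at most $e^{H(a)}$ weights $\hat g$ such that each $g\in\mathcal G$ has $P_mF^2_{g,\hat g}\le a^2P_m|h|^2$ for one of them. Propose all the functions $t_0\phi_{\hat g}$.

**Rule 2** (for Theorem 2). Let $\Gamma=\mathcal J^2$. Propose $t_0\phi_{\hat g}$, where $\hat g$ maximizes $P_m(r^\top\phi_g)$ over $\mathcal G$ to within $1/m$.

**Rule 3** (for Theorem 3). Let $\Gamma=\max\{1,(n/\Lambda)^{1-\rho}\}$ and $l_0=\lfloor\frac12\log_2(1/\varepsilon)\rfloor$. Put
$$
(l_*,\gamma)=\begin{cases}(l_0,\,1/4),&\alpha=0,\\(0,\,\min\{\alpha,|\alpha-1/4|\}),&\alpha>0,\end{cases}
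\qquad l_1=\max(l_*,\lceil\log_2m\rceil).
$$

We use several systems of features $\varphi_I$, indexed by dyadic intervals $I$. Each system has an envelope $\bar\varphi$, a bound $\beta$ and a coefficient $t$.

- The *box system* uses the intervals of length $2^{-l_*}$. It has $\varphi_I=\int_p^f1_I(\theta)\,d\theta$, $\bar\varphi=|h|$, $\beta=2^{-l_*}$ and $t=1$.
- For $l_*\le l<l_1$, the *Haar system of level $l$* uses the intervals of length $2^{-l}$. Let $\chi_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and zero elsewhere. This system has $\varphi_I=\int_p^f\chi_I(\theta)\,d\theta$, $\bar\varphi=\min(|h|,2^{-l})$, $\beta=4^{-l}$ and
$$
t_l=4^{-\alpha l}\min(1,4^{l_0-l})\,2^{\gamma\min(l,|l-l_0|)}.
$$

Propose $c_*\Psi$, where $c_*$ is a small constant and
$$
\Psi=\sum_{\text{systems}}t\sum_I\frac{P_m'(r\varphi_I)}{P_m(\bar\varphi|\varphi_I|)+\beta/m}\,\varphi_I.
$$

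## 6 Discussions

Theorem 1 determines which families of losses can share an asymptotically optimal predictor at the single-loss rate. For convex combinations, Corollary 1 needs only that $\xi_n$ dominate $S\log n$, however large the family is within this class.

The setting is narrower than that of Yu, Zhang and Liang (2024) in two respects. Subjects are independent, and the benchmark candidates are fitted on separate data. The characterization concerns finite dictionaries, and we have not determined whether the factor $\log n$ is needed for convex combinations. We have also not determined the exact order at $\alpha=1/4$.

With Rule 3, the running time is polynomial in $n$ and $N$. Rules 1 and 2 require a search over $\mathcal G$, and the grid used for convex combinations is exponential in $S$. The constants have not been optimized, and we make no claim about numerical performance.

## Supplementary Materials

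### S.1 Preliminaries and proof of Proposition 1

By (1),
$$
L_g(f)-L_g(p)+\langle r,\phi_g\rangle
=\mathbb E\int_0^1h^\top g(p+th,U)\{v(p+th,X)-v(p,X)\}\,dt.
$$
The difference in braces is $th$ times a scalar in $[\mu,1]$. Hence
$$
\frac{\mu}{2\kappa}\|h\|^2\le L_g(f)-L_g(p)+\langle r,\phi_g\rangle\le\frac\kappa2\|h\|^2.\tag{S1}
$$
For $g=I$, this holds with $\kappa=1$ and $\phi_I=h$. Taking $p=f_0$ gives
$$
\frac{\mu}{2\kappa}\|f-f_0\|^2\le L_g(f)\le\frac\kappa2\|f-f_0\|^2.\tag{S2}
$$
The function $\bar r=\mathbb E(r\mid X)$ equals $f_0-p$ times a scalar in $[\mu,1]$. Thus $|\bar r|\le|p-f_0|$ and $p+\bar r/4\in\Theta$.

*Accuracy of the scores.* Consider a median of $k$ group means from $n'\ge k$ observations of variance $\sigma^2$. Its error exceeds $\sigma(8k/n')^{1/2}$ with probability at most $e^{-k/8}$. This follows from Chebyshev's inequality within groups and Hoeffding's inequality across them.

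The initial step has at most $N^3$ statistics, with variances at most $C\|\bar p-f\|^2$. Stage $j$ has at most
$$
N\bigl(1+\lceil4j\Lambda\rceil e^{n\varepsilon}\bigr)\le e^{4jn\varepsilon}
$$
statistics, with variances at most $C\|z\|^2$. Its proposals are independent of its second block.

The total failure probability is therefore at most $e^{-5n\varepsilon}+\sum_je^{-4jn\varepsilon}\le\delta/2$. On the complementary event, for large $A$:

- each initial statistic has error at most $C\|\bar p-f\|\varepsilon^{1/2}\le\mu\|\bar p-f\|^2/64+T_1/2$;
- each score of stage $j$ has error at most $C\|z\|(j^3\varepsilon)^{1/2}\le\|z\|^2/2+T_j/2$.

We work on this event.

*The initial step.* Let $f^\circ$ minimize $L_I$ over $\mathcal F$, and write $e_f=L_I(f)-L_I(f^\circ)$. Let $f'$ attain
$$
M=\max_{f\in\mathcal F}\{\mu\|f-f^\circ\|^2/16-e_f/2\},
$$
and put $\bar p=(f^\circ+f')/2$. Apply (S1) at $\bar p$ to both endpoints and add. This gives
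$$
L_I(\bar p)-L_I(f^\circ)\le e_{f'}/2-\mu\|f'-f^\circ\|^2/8=-M-\mu\|f'-f^\circ\|^2/16.
$$
Since $e_f+M\ge\mu\|f-f^\circ\|^2/16$, every $f\in\mathcal F$ satisfies
$$
L_I(\bar p)-L_I(f)\le-\frac\mu{16}\bigl(\|f'-f^\circ\|^2+\|f-f^\circ\|^2\bigr)\le-\frac\mu{32}\|\bar p-f\|^2.
$$
The initial criterion at $\bar p$, and hence at $p_1$, is at most $T_1/2$. It follows that $L_I(p_1)\le\min_fL_I(f)+T_1$.

*Part (i).* We have $\bar r^\top z-2|z|^2=|\bar r|^2/8-2|z-\bar r/4|^2$. Projection is nonexpansive and fixes $p+\bar r/4$. Hence
$$
\langle r,\psi\rangle-2\|\psi\|^2\le\langle r,z\rangle-2\|z\|^2.
$$
The right side is at most the score plus $T_J/2$, and the score is below $T_J$. This proves (5).

*Part (ii).* By (S1), a correction accepted at stage $j$ lowers $L_I$ by at least $\langle r,z\rangle-\|z\|^2/2\ge T_j/2$.

At stage $J$, inequality (5) holds for $\psi=-h$. It does so even if $T_J\ge d$, because its left side is at most $\|\bar r\|^2/8\le d$. Therefore, for every $f\in\mathcal F$,
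$$
\frac12\sum_{j<J}T_j-T_1\le L_I(f)-L_I(\hat p)\le-\langle r,h\rangle+\frac12\|h\|^2\le2T_J+\frac52\|h\|^2.
$$
For $J\ge2$ we have $\sum_{j<J}T_j\ge JT_J/16$, so $(J/16-6)T_J\le5\|h\|^2$. If $J\ge16(6+5/\lambda)$, this gives $T_J\le\lambda\|h\|^2$. Otherwise $T_J=A\varepsilon J^3\le C_\lambda\varepsilon$. ∎

### S.2 Proofs of the upper bounds

Define
$$
\mathcal R(p,f)=\sup_{g\in\mathcal G}\{L_g(p)-(1+\eta)L_g(f)\},
$$
with $\eta=0$ for Rules 2 and 3. Condition on the data used before stage $j$. Put $p=p_j$ and $T=T_j$, and let $f$ maximize $\mathcal R(p,\cdot)$ over $\mathcal F$.

For each rule we will define a *good* pair of batches, having conditional probability at least $1/2$, with the following property. If its proposals for $f$ satisfy (5) with $T$ in place of $T_J$, then
$$
\mathcal R(p,f)\le CT-c\|f-p\|^2.\tag{S3}
$$

This suffices. Every stage that is run has a good pair, except with probability at most $\sum_j2^{-4j\Lambda}\le\delta/2$. Proposition 1(i) then gives (S3) at the stopping stage when $T_J<d$. When $T_J\ge d$, (S3) follows directly from (S2) and $\|f-p\|^2\le d$.

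Proposition 1(ii), with $\lambda=c/C$, turns (S3) into $\max_f\mathcal R(\hat p,f)\le C\varepsilon$. The three choices of $\Gamma$ give the three stated upper bounds.

#### S.2.1 Proof of Theorem 1(i)

We first show that
$$
\mathbb E\sup_{g,g'}\bigl(\|F_{g,g'}\|^2-12P_mF_{g,g'}^2\bigr)\le112a^2\|h\|^2+CH(a)/m.\tag{S4}
$$
The argument is a relative-deviation symmetrization of the kind used in Györfi et al. (2002, Chapter 11).

By Jensen's inequality, we may replace $\|F\|^2$ by $P_m'F^2$. Condition on the $m$ unordered pairs formed by the $i$th observations of the two batches. Choose a net as in Rule 1 for the pooled sample.

By the triangle inequality, each $F=F_{g,g'}$ has an approximant $F^\circ$, from a set of at most $e^{2H(a)}$ functions, with
$$
(P_m+P_m')(F-F^\circ)^2\le W:=4a^2(P_m+P_m')|h|^2.
$$
Consequently,
$$
P_m'F^2-12P_mF^2\le2(P_m'-3P_m)(F^\circ)^2+14W.
$$

Let $y_i,y_i'\in[0,M]$ be the values of $(F^\circ)^2$ on the $i$th pair, where $M\le C$. The order within each pair is random. Thus $m(P_m'-3P_m)(F^\circ)^2$ takes the form
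$$
\sum_i\{2\epsilon_i(y_i'-y_i)-(y_i+y_i')\},
$$
with independent uniform signs $\epsilon_i$. Since $(y_i'-y_i)^2\le M(y_i+y_i')$, the moment generating function of this sum at $1/(2M)$ is at most one. Its expected maximum over the approximants is therefore at most $4MH(a)$. Finally, $\mathbb EW=8a^2\|h\|^2$. This proves (S4).

We have $|\phi_g-\phi_{g'}|\le F_{g,g'}$, and (4) gives $H(a)/m\le Ca^2T$. By (S4), the choice of the net and Markov's inequality, with probability at least $1/2$,
$$
\sup_g\min_{\hat g}\|\phi_g-\phi_{\hat g}\|^2\le Ca^2(\|h\|^2+T).
$$
Call such a pair good.

Since $\|\phi_{\hat g}\|\le\kappa\|h\|$, inequality (5) implies
$$
\langle r,\phi_{\hat g}\rangle\le2T/t_0+2t_0\kappa^2\|h\|^2=CT+\frac\mu{8\kappa}\|h\|^2.\tag{S5}
$$
For the $\hat g$ closest to $g$,
$$
\langle r,\phi_g-\phi_{\hat g}\rangle\le Ca\|\bar r\|(\|h\|^2+T)^{1/2}\le\frac\mu{8\kappa}(\|h\|^2+T)+Ca^2\|\bar r\|^2.
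$$
By (S2), $\|\bar r\|^2\le2\|h\|^2+(4\kappa/\mu)L_g(f)$. Choose the constant in $a=c\sqrt\eta$ so small that
$$
Ca^2\|\bar r\|^2\le\frac\mu{8\kappa}\|h\|^2+\eta L_g(f).
$$
The lower bound in (S1) now gives (S3), with $c=\mu/(8\kappa)$. ∎

#### S.2.2 Proof of Theorem 2(i)

Put $\hat\sigma^2=P_m(|r|^2|h|^2)$, so that $\mathbb E\hat\sigma\le B\|h\|$. The functions $r^\top\phi_g$ have empirical norms at most $\kappa\hat\sigma$. Their empirical distances are at most $\hat\sigma\|g-g'\|_{L^2(\nu)}$, for a probability measure $\nu$ determined by the batch.

Symmetrization and Dudley's entropy bound give
$$
\mathbb E\sup_g|(P_m-P)(r^\top\phi_g)|\le C\mathcal J\|h\|m^{-1/2}.
$$
By Markov's inequality and (4), with probability at least $1/2$,
$$
\sup_g\langle r,\phi_g\rangle\le\langle r,\phi_{\hat g}\rangle+CT^{1/2}\|h\|+CT.
$$
Call such a pair good. Then (S5) and (S1) give (S3). ∎

#### S.2.3 Proof of the upper bound in Theorem 3

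*Step 1: the systems.* In each system,
$$
\sum_I|\varphi_I|\le\bar\varphi,\qquad\bar\varphi|\varphi_I|\le\beta.
$$
For a Haar system, note that only the intervals containing $p$ or $f$ contribute, and each contributes at most $2^{-l-1}$.

Define
$$
q_I=\langle r,\varphi_I\rangle,\qquad
\pi_I=\mathbb E(\bar\varphi|\varphi_I|)+\beta/m,\qquad
Q=\sum_{\text{systems}}t\sum_Iq_I^2/\pi_I.
$$
The Cauchy–Schwarz inequality gives, for any coefficients $b_I$ within one system,
$$
\Bigl\|\sum_Ib_I\varphi_I\Bigr\|^2\le\sum_I\pi_Ib_I^2.\tag{S6}
$$
In every system, $\sum_I\pi_I\le\|h\|^2+1/m$. In the Haar system of level $l$ we also have $\sum_I\pi_I\le2\cdot4^{-l}$, because $2^l<m$.

*Step 2: the coefficients.* We have $\sum t\le C$. Indeed, $t_l\le2^{-\alpha l}$ if $\alpha>0$, and $t_l=2^{-7(l-l_0)/4}$ if $\alpha=0$.

Let $D=2^{l_*/2}+\sum_lt_l2^{l/2}$. If $\alpha>1/4$, then $t_l2^{l/2}\le2^{-\gamma l}$, so $D\le C$. If $\alpha<1/4$, then
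$$
t_l2^{l/2}\le2^{(1/2-2\alpha)l_0}\,2^{-\gamma|l-l_0|}.
$$
In that case $\varepsilon\ge(\Lambda/n)^\rho$ yields $D^2\le C\varepsilon^{-(1-4\alpha)/2}\le C(n/\Lambda)^{1-\rho}$. In both cases, (4) gives
$$
(1+D^2)/m\le CT.\tag{S7}
$$

*Step 3: a large $Q$ produces a successful proposal.* Let $\hat q_I$ and $\hat\pi_I$ be the numerator and denominator in the definition of $\Psi$. They are independent, and
$$
\mathbb E\hat q_I=q_I,\qquad\mathbb E\hat q_I^2\le q_I^2+B^2\pi_I/m,\qquad\mathbb E\hat\pi_I=\pi_I.
$$

Let $W$ be a sum of independent variables in $[0,1]$, with mean $\omega$. Chernoff's inequality gives
$$
\mathbb E(1+W)^{-2}\le(1+\omega/2)^{-2}+e^{-\omega/8}\le C(1+\omega)^{-2}.
$$
Applying this to $1+W=m\hat\pi_I/\beta$ shows that $\mathbb E\hat\pi_I^{-2}\le C\pi_I^{-2}$.

Let $\Psi^\circ$ be $\Psi$ with $q_I$ in place of $\hat q_I$. Use (S6) within systems, Minkowski's inequality across systems, and $\sum t\le C$. This gives
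$$
\mathbb E\|\Psi\|^2\le C(Q+D^2/m),\qquad\mathbb E\|\Psi^\circ\|^2\le CQ.
$$

Now $\langle r,\Psi\rangle=P_m'(r\Psi^\circ)$. Given the first batch, its mean is $\bar Q=\sum t\sum_Iq_I^2/\hat\pi_I$ and its variance is at most $B^2\|\Psi^\circ\|^2/m$. Hence
$$
\mathbb E(\langle r,\Psi\rangle-\bar Q)^2\le CQ/m.
$$

By the Cauchy–Schwarz inequality,
$$
Q^2\le\bar Q\,\sum t\sum_Iq_I^2\hat\pi_I/\pi_I^2.
$$
The second factor has mean $Q$. Thus $\bar Q\ge Q/8$ with probability at least $7/8$.

Suppose that $Q\ge C_2(1+D^2)/m$ for a sufficiently large constant $C_2$. Chebyshev's and Markov's inequalities then show that, with probability at least $5/8$,
$$
\langle r,\Psi\rangle\ge Q/16,\qquad\|\Psi\|^2\le C_3Q.
$$
Call such a pair good. Take $c_*=1/(64C_3)$. For a good pair, (5) implies $c_*Q/32\le2T$.

If instead $Q<C_2(1+D^2)/m$, call every pair good and use (S7). In both cases, a good pair satisfying (5) has $Q\le CT$.

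*Step 4: a small $Q$ controls every loss.* Expand $g\in\mathcal G_\alpha$ into its averages on the intervals of level $l_*$, its Haar terms of levels $l_*\le l<l_1$, and a remainder.

The averages are at most $\kappa$. The Haar coefficients of level $l$ are at most $\kappa2^{-\alpha l}$ in absolute value. The remainder is bounded by $\kappa$ and integrates to zero on every interval of level $l_1$. Its integral from $p$ to $f$ is therefore at most $2\kappa/m$ in absolute value.

Using $|\bar r|\le1$ and the Cauchy–Schwarz inequality, we obtain
$$
\langle r,\phi_g\rangle\le\kappa Q^{1/2}\left\{\sum_{I\text{ box}}\pi_I+\sum_l\frac{4^{-\alpha l}}{t_l}\sum_{I\text{ of level }l}\pi_I\right\}^{1/2}+\frac{2\kappa}m.
$$
From Step 1, use the bound $\|h\|^2+1/m$ for $l\le l_0$, and the bound $2\cdot4^{-l}$ for $l>l_0$. Since $4^{-l_0}\le4\varepsilon$, the expression in braces is at most
$$
(\|h\|^2+1/m+8\varepsilon)\Bigl\{1+\sum_l2^{-\gamma\min(l,|l-l_0|)}\Bigr\}\le C(\|h\|^2+T).
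$$
Hence $\sup_g\langle r,\phi_g\rangle\le CT^{1/2}\|h\|+CT$, and (S1) gives (S3). ∎

### S.3 Proofs of the lower bounds

The two-candidate constructions have a common form. Let $X$ be uniform on $K$ points $x_k=(u_k,k)$. Fix a unit vector $\mathbf e$ and interior points $\theta_k$ of $\Theta$. For $\omega\in\{-1,1\}^K$, let the response at $x_k$ have distribution $P_{\theta_k+s\omega_k\mathbf e}$.

The candidates are $f_\pm(x_k)=\theta_k\pm b\mathbf e$. Write an arbitrary estimator as $\hat p(x_k)=\theta_k+s\zeta_k$. Norms and inner products now average over $k$. Given weights $g_\omega\in\mathcal G$, define
$$
\mathcal D=\frac12\sum_{\sigma=\pm}\{L_{g_{\sigma\omega}}(\hat p)-L_{g_{\sigma\omega}}(f_\sigma)\}.
$$
At least one of the two losses has regret at least $\mathcal D$. We place a prior on $\omega$. A probability lower bound under the prior then holds for some fixed $\omega$.

Suppose that $\omega$ is uniform on the cube. Its coordinates are independent given the data, with means $M_k$. Given the covariates, the $M_k$ are independent and centered. Moreover,
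$$
\mathbb E(M_k^2\mid X_1,\ldots,X_n)\le4C_1s^2N_k,\tag{S8}
$$
where $N_k$ counts the observations at $x_k$.

To check (S8), let $p_\pm$ be the two possible joint densities of the responses at $x_k$. The left side equals
$$
\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(\sqrt{p_+}-\sqrt{p_-})^2.
$$
This is at most the Kullback–Leibler divergence, which Assumption 2 bounds by $4C_1s^2N_k$.

#### S.3.1 Proof of Theorem 1(ii)

A real function class *$a$-shatters* $z_1,\ldots,z_K$ if there are levels $\gamma_k$ such that, for every $\omega$, some member $F$ satisfies $\omega_k\{F(z_k)-\gamma_k\}\ge a$ for all $k$.

We use Theorem 1 of Mendelson and Vershynin (2003) in the following form. Suppose that a class bounded by one $a$-shatters no more than $K$ points, where $a\le c$. Then, in every $L^2(\nu)$, its $Ca$-separated subsets have at most $(2/a)^{CK}$ elements.

A symmetric matrix is determined linearly by its quadratic forms at the vectors $\mathbf e_i$ and $(\mathbf e_i+\mathbf e_j)/\sqrt2$, $i<j$. Apply the theorem to these finitely many scalar classes. For some unit vector $\mathbf e$, the class $\{\mathbf e^\top g\mathbf e\}$ then $2a$-shatters
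$$
K\ge cH(Ca)/\log(e/a)\tag{S9}
$$
points $(\theta_k,u_k)$. If $H(Ca)=\infty$, then $K$ can be arbitrarily large. If $H(Ca)=0$, there is nothing to prove.

By continuity, we may move the $\theta_k$ into the interior while keeping margin $a$. Let $g_\omega$ be the shattering weights, and define
$$
A_k(\omega)=g_\omega(\theta_k,u_k),\qquad
\bar A_k=\frac{A_k(\omega)+A_k(-\omega)}2,\qquad
F_k(\omega)=\omega_k\bar A_k\mathbf e.
$$
Then $\omega_k\mathbf e^\top\{A_k(\omega)-A_k(-\omega)\}\mathbf e\ge2a$. The function $F_k$ is odd, and $|F_k|\le\kappa$.

Fix $K$ and $a\le1/2$, let $\omega$ be uniform, and let $n\to\infty$ with
$$
s^2=\frac{a^2K}{16C_1\kappa^4n},\qquad b=\frac{as}\kappa.
$$
By (S2), $L_g(f_\pm)\le2\kappa s^2$. Also, $\mathcal D\ge s^2$ whenever $\|\zeta\|$ exceeds a suitable constant. Replace $\zeta$ by zero on that event. This cannot increase the probability that $\mathcal D\ge ca^2s^2$ for $c\le1$. We may therefore assume that $\|\zeta\|\le C$ and $\mathcal D\le Cs^2$.

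All relevant predictions now converge uniformly to the $\theta_k$. By (1) and continuity, uniformly for these predictors and all $\omega,\sigma$,
$$
L_{g_{\sigma\omega}}(f)=\frac{c_0}{2K}\sum_k(f-f_0)(x_k)^\top A_k(\sigma\omega)\,(f-f_0)(x_k)+o(s^2).
$$
Let $\bar\gamma=K^{-1}\sum_k\mathbf e^\top\bar A_k\mathbf e\le\kappa$. Averaging over $\sigma$ gives
$$
\frac12\sum_\sigma L_{g_{\sigma\omega}}(f_\sigma)\le\frac{c_0}2\{(s^2+b^2)\bar\gamma-2asb\}+o(s^2),
$$
$$
\frac12\sum_\sigma L_{g_{\sigma\omega}}(\hat p)\ge\frac{c_0s^2}2\{\bar\gamma+\|\zeta\|^2/\kappa-2\langle\zeta,F\rangle\}-o(s^2).
$$
Therefore
$$
\mathcal D\ge\frac{c_0s^2}2\{a^2/\kappa+\|\zeta\|^2/\kappa-2\langle\zeta,F\rangle-o(1)\}.\tag{S10}
$$

Although $F_k$ may depend on all of $\omega$, it is hard to predict. We use the tensorization argument of Witsenhausen (1975). Expand $F_k$ in the products $\prod_{i\in E}\omega_i$, where $E\subset\{1,\ldots,K\}$. The constant term vanishes because $F_k$ is odd. Conditioning on the data replaces each product by $\prod_{i\in E}M_i$. Given the covariates, these products are orthogonal. By (S8), for large $n$,
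$$
\mathbb E|\mathbb E(F_k\mid\text{data})|^2\le4C_1\kappa^2s^2\,\mathbb E\max_iN_i\le8C_1\kappa^2ns^2/K.
$$
Completing the square gives
$$
\mathbb E\{\|\zeta\|^2/\kappa-2\langle\zeta,F\rangle\}\ge-8C_1\kappa^3ns^2/K=-a^2/(2\kappa).
$$

By (S10), $\mathbb E\mathcal D\ge ca^2s^2$ for large $n$. Since $\mathcal D\le Cs^2$, there is a constant $c_1>0$ with
$$
\Pr(\mathcal D\ge c_1a^2s^2)\ge c_1a^2.\tag{S11}
$$

Choose $a^2=4\kappa\eta/c_1$. On the event in (S11), some $g\in\mathcal G$ satisfies
$$
L_g(\hat p)-(1+\eta)\min_\pm L_g(f_\pm)\ge(c_1a^2-2\kappa\eta)s^2\ge c\eta^2K/n.
$$
The probability of this event exceeds $\delta$ when $\delta\le c\eta$. Now apply (S9). ∎

#### S.3.2 Proofs of Theorem 2(ii), Theorem 2(iii) and Remark 1

For part (ii), take $\delta=c\eta$ in Theorem 1(ii), and use $\Delta_{n,2}(\eta,\delta)\le\Delta_{n,2}(0,\delta)$. Exact unifiability gives $\eta^2H(C\sqrt\eta)=O\{\log^2(e/\eta)\}$, as required.

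Now let $d=1$ and $\mathbf e=1$. Define
$$
\theta_k=\frac14+\frac{k-1/2}{2K},\qquad
g_\omega(\theta)=1+a\sum_k\omega_k\min\{1,(2-8K|\theta-\theta_k|)_+\}.
$$
Take $a\le1/4$, $s\le1/4$ and $b=as\le1/(8K)$.

The bumps do not overlap, and $g_\omega=1+a\omega_k$ on $[\theta_k-b,\theta_k+b]$. Moving the prediction at $x_k$ from $\theta_k$ to $\theta_k+\sigma b$ changes its conditional risk under $g_{\sigma\omega}$ by
$$
c_0(1+\sigma a\omega_k)(b^2/2-\sigma sb\omega_k).
$$
The average of this over $\sigma$ is $-c_0a^2s^2/2$. Also, $(g_\omega+g_{-\omega})/2=1$. Consequently,
$$
\mathcal D=\frac{c_0s^2}2\{a^2+\|\zeta\|^2-2\langle\zeta,\omega\rangle\}\ge\frac{c_0s^2}2(a^2-Z_\omega^2),\tag{S12}
$$
where $Z_\omega=\langle\zeta,\omega\rangle/\|\zeta\|$, with $Z_\omega=0$ if $\zeta=0$. By Markov's inequality,
$$
\mathbb EZ_\omega^2\le a^2/8\quad\Longrightarrow\quad\Pr(\mathcal D\ge c_0a^2s^2/4)\ge3/4.\tag{S13}
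$$

For Remark 1, take $K=2$, $\omega=(1,-1)$ and $a=s=1/4$. Every convex combination of $f_\pm$ has $\zeta_1=\zeta_2$. Thus (S12) gives $\mathcal D\ge c_0/512$.

For part (iii) and each integer $i\ge2$, take $a=2^{-i}$ and $K=2^{i4^i}$. Let $\omega$ range over the rows of a $K\times K$ Hadamard matrix and their negatives. Let $\mathcal G$ consist of all the resulting weights.

Weights of amplitude at most $a'/2$ are within $a'$ of each other. Counting the remaining weights gives $H(a')=O\{a'^{-2}\log(1/a')\}$.

Fix $i$, make $\omega$ uniform on its $2K$ values, and choose $s$ by $C_1ns^2=\frac12\log K$. The restrictions on $s$ and $b$ hold for large $n$. By orthogonality, the average of $Z_\omega^2$ over $\omega$ is at most $1/K$ for every $\zeta$. Also, $|Z_\omega|\le1$.

Let $\mathbb E_0$ refer to data with response distributions $P_{\theta_k}$. By Assumption 2, each likelihood ratio against this law has second moment at most $e^{C_1ns^2}$. The Cauchy–Schwarz inequality gives
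$$
\mathbb EZ_\omega^2\le e^{C_1ns^2/2}\Bigl(\frac1{2K}\sum_\omega\mathbb E_0Z_\omega^4\Bigr)^{1/2}\le K^{-1/4}\le a^2/8.
$$
By (S13), $\liminf_nn\Delta_{n,2}(0,1/2)\ge ca^2\log K\ge ci$. Since $i$ is arbitrary, $\mathcal G$ is not exactly unifiable. ∎

#### S.3.3 Proof of the lower bound in Theorem 3

Let $\alpha<1/4$. Use the bump weights of Section S.3.2, with $\omega$ uniform on the cube and
$$
K=\lfloor n^{1/(3-4\alpha)}\rfloor,\qquad a=K^{-\alpha}/4,\qquad s^2=\frac{Ka^2}{64C_1n}.
$$
These weights belong to $\mathcal G_\alpha$, because
$$
|g_\omega(\theta)-g_\omega(\theta')|\le\min(2a,\,8aK|\theta-\theta'|)\le2|\theta-\theta'|^\alpha.
$$
For large $n$ we have $Ka^2\ge16$. Since $a^4K^3\le n$, we also have $as\le1/(8K)$, and hence $s\le1/4$.

Posterior independence and (S8) give
$$
\mathbb EZ_\omega^2\le\frac1K\sum_k\mathbb EM_k^2+\frac1K\le\frac{4C_1ns^2+1}K\le\frac{a^2}8.
$$
By (S13), with probability at least $3/4$ the regret is at least $cK^{1-4\alpha}/n\ge cn^{-\rho}$.

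It remains to prove the standard bound $c\log N/n$, which also covers $\alpha>1/4$. Use $g=1$ and $K=8\lceil\log_2N\rceil$ design points. The Varshamov–Gilbert lemma supplies $N$ sign vectors with pairwise Hamming distances at least $K/8$.

Let the dictionary consist of the predictors $1/2+s\omega$, where $s^2=c\log N/n$, and let $f_0$ be one of them. Their squared distances are at least $s^2/2$. For small $c$, the pairwise Kullback–Leibler divergences of the samples are at most $(\log N)/100$.

Every test for $f_0$ then has average error at least $1/3$. This follows from Fano's inequality if $N\ge3$, and from Pinsker's inequality if $N=2$. An estimator with $L_I(\hat p)<c_0s^2/16$ identifies $f_0$. Hence $\Delta_{n,N}(0,\delta)\ge c\log N/n$. The larger of the two lower bounds gives the theorem. ∎

### S.4 Proof of Corollary 1

By (S2), $\inf_{f\in\mathcal B}L_g(f)\ge\mu\xi_n/(\kappa n)$ for every $g$. Choose $\eta_n,\delta_n\to0$ so slowly that
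$$
\log(e/\delta_n)\{1+H(c\sqrt{\eta_n})/\eta_n\}=o(\lambda_n).
$$
Theorem 1(i) then gives (3) for a dictionary.

For convex combinations, apply it to the $f_w$ whose weights are multiples of $1/n$. There are at most $(n+1)^S$ of these. Every weight vector is within $\ell_1$ distance $S/n$ of this grid. By (1), rounding changes each $L_g$ by at most $CS/n$. This proves (i).

For (ii), fix a small $a$ for which $K$ in (S9) can be arbitrarily large. Let $K_n\to\infty$ slowly enough that (S11) holds with $K=K_n$ for all large $n$.

Since $b\le s/2$, every convex combination $f$ of $f_\pm$ satisfies $s/2\le\|f-f_0\|\le2s$. For either benchmark, it follows that $\xi_n\ge ca^2K_n\to\infty$ and $\inf_{\mathcal B}L_g\le2\kappa s^2$. By (S11), the left side of (3) is at least $1+c_1a^2/(2\kappa)$ with probability at least $c_1a^2$. ∎

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44, 615–631.

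Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 50, 381–393.

Chernov, A. and Vovk, V. (2009). Prediction with expert evaluators' advice. arXiv:0902.4127.

Ehm, W., Gneiting, T., Jordan, A. and Krüger, F. (2016). Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society B*, 78, 505–562.

Frongillo, R., Luo, H., Mehta, N. A. and Schneider, J. (2026). Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527.

Gibbs, I. and Tibshirani, R. J. (2025). Sample-efficient omniprediction for proper losses. arXiv:2510.12769.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106, 746–762.

Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022). Omnipredictors. *Innovations in Theoretical Computer Science*.

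Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Hansen, B. E. (2007). Least squares model averaging. *Econometrica*, 75, 1175–1189.

Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. *Journal of Econometrics*, 167, 38–46.

Hébert-Johnson, U., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *International Conference on Machine Learning*.

Kanade, V., Rebeschini, P. and Vaškevičius, T. (2024). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. *Journal of Machine Learning Research*, 25.

Liu, J., Luo, H. and Ratliff, L. J. (2026). Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023.

Lu, X. and Su, L. (2015). Jackknife model averaging for quantile regressions. *Journal of Econometrics*, 188, 40–58.

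Mendelson, S. (2019). An unrestricted learning procedure. *Journal of the ACM*, 66.

Mendelson, S. and Vershynin, R. (2003). Entropy and the combinatorial dimension. *Inventiones Mathematicae*, 152, 37–55.

Noarov, G. and Roth, A. (2026). Optimal deterministic multicalibration and omniprediction. arXiv:2606.20557.

Okoroafor, P. (2026). Fast rates for swap-agnostic learning of proper losses. arXiv:2607.28856.

Okoroafor, P., Kleinberg, R. and Kim, M. P. (2025). Near-optimal algorithms for omniprediction. arXiv:2501.17205.

Patton, A. J. (2020). Comparing possibly misspecified forecasts. *Journal of Business & Economic Statistics*, 38, 796–809.

Tsybakov, A. B. (2003). Optimal rates of aggregation. *Conference on Learning Theory*, 303–313.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 100–113.

Yu, D., Zhang, X. and Liang, H. (2024). Unified optimal model averaging with a general loss function based on cross-validation. arXiv preprint.

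Zhang, X., Yu, D., Zou, G. and Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. *Journal of the American Statistical Association*, 111, 1775–1790.
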